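# Learning Unions of Flats with Hypotheses of Low Degree

Claude

*Autonomous unpublished manuscript*

Long and Warmuth proved that unions of a fixed number $k$ of flats in $\mathbf Q^d$ are predictable. Their method multiplies linear equations together, and it needs only hypotheses of degree $k$. We study what can be done with smaller degree. First, we show that degree $k$ is optimal for every fixed $k\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm learns unions of $k$ hyperplanes, even weakly, by boolean combinations of equations and inequalities of degree less than $k$. Unless NP has randomized quasipolynomial time algorithms, no quasipolynomial time algorithm does so with $2^{(\log d)^\gamma}$ equations and inequalities, for any $\gamma<\log_34$. Next, we show that subexponentially many flats suffice. Given $m$ examples consistent with $k$ flats, our randomized algorithm finds a consistent union of $2^{O(k^2\sqrt d\log d)}\log m$ flats in expected polynomial time. The same argument extends Lovett's bound on monochromatic submatrices to any fixed number of low rank real matrices whose entrywise product is zero.

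## 1. INTRODUCTION

Suppose that a hidden subset of Euclidean space is a union of a few simple objects. An algorithm might predict membership in the union accurately and yet be unable to describe it by objects of the same kind. We measure the cost of such a description when the objects are flats, that is, translates of subspaces.

Long and Warmuth [LW94] obtained two positive results for unions of $k$ objects in variable dimension $d$. For boxes, they found a consistent union of at most $k(2d)^k$ boxes. For flats, they used the fact that a product vanishes exactly when one of its factors does. The resulting hypothesis is an algebraic set, which can be taken to be the zero set of one polynomial of degree $k$. The same idea underlies algebraic methods for subspace clustering [VMS05].

The difference between these results suggests two questions. Is the multiplication necessary? And how many flats does an analogue of the box algorithm need?

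In Section 3 we show that not even one factor can be saved. Fix $k\ge 2$, and allow a hypothesis to be any boolean function of the signs of polynomially many polynomials of degree less than $k$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm with such hypotheses achieves an inverse polynomial advantage over guessing under all distributions. This covers unions of flats, polynomial size decision trees with tests of degree less than $k$, and polynomial size networks whose first layer consists of linear threshold gates. If NP has no randomized quasipolynomial time algorithms, the bound extends to $2^{(\log d)^{1.26}}$ polynomials. The proof also applies to border augmented symmetric differences of halfspaces, another predictable class discussed in [LW94].

Hardness results that depend on the form of the hypothesis go back to Pitt and Valiant [PV88]. Yi, Caramanis and Sanghavi [YCS14] showed that fitting data exactly by two linear functions is NP-hard. For intersections of two halfspaces, hardness was proved when the hypothesis is an intersection [ABF+08], or an arbitrary function [KS11], of a constant number of halfspaces. In our theorem the number of tests exceeds every polynomial in $d$, and raising their degree by one makes the problem easy.

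In Section 4 we give the analogue of the box algorithm. Guessing $d$ points that span one of the target flats takes about $k^d$ trials. We show that $2^{O(k^2\sqrt d\log d)}$ trials suffice if we settle for a large piece of a flat. Thus, for fixed $k$, unions of $k$ flats can be learned by unions of flats in time $2^{O(\sqrt d\log d)}$, apart from polynomial factors, under every distribution. Functions of a fixed number of halfspaces were recently shown to be learnable in comparable time [APS26] (see also [Pre26]), and we use one of the ideas of that work. Those algorithms do not output flats, and a flat of large codimension is not a function of few halfspaces.

Both of our bounds are connected with the log-rank conjecture of communication complexity. The lower bound amplifies a gap by means of a function of Kushilevitz, which was introduced to separate rank from communication [NW95]. The upper bound generalizes Lovett's theorem [Lov16] that a boolean matrix of rank $r$ has a monochromatic submatrix of density $2^{-O(\sqrt r\log r)}$. Section 5 lists some open problems.

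## 2. PRELIMINARY DEFINITIONS

Logarithms are to base 2, rationals are written in binary, and $d\ge2$. A *test of degree $j$* is a map $x\mapsto\operatorname{sgn}P(x)\in\{-1,0,1\}$, where $P$ is a polynomial of degree at most $j$. A *hypothesis of degree $j$* consists of a list of such tests, with rational coefficients, and a boolean circuit that computes a label from their outcomes. For instance, a union of $s$ flats is a hypothesis of degree 1 with at most $sd$ tests.

A learning algorithm receives independent examples from an arbitrary distribution, labeled according to the target. Its running time is measured in terms of $d$, the length of an example, and the length of the target's representation. A hypothesis has *advantage* $\alpha$ if its probability of error is at most $1/2-\alpha$. An algorithm *achieves* advantage $\alpha$ if, for every target and distribution, it outputs such a hypothesis with probability at least $2/3$. It *learns weakly* if it achieves an inverse polynomial advantage.

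We use the reduction of [LW94] in the following form, in which all the factors are multiplied at once.

**LEMMA 1** [LW94]. *Let $F_1,\dots,F_j$ be subspaces of $\mathbf R^n$, and let $Z$ be a subset of their union. If $x^{\otimes j}$ is in the span of $\{z^{\otimes j}:z\in Z\}$, then $x$ is in their union.*

*Proof.* Otherwise, choose linear forms $\ell_i$ that vanish on $F_i$ but not at $x$. The functional $\ell_1\otimes\dots\otimes\ell_j$ vanishes at every $z^{\otimes j}$ but not at $x^{\otimes j}$. ∎

The same products show that one test of degree $k$ suffices for unions of $k$ flats. Consider the space of polynomials of degree at most $k$ that vanish on the positive examples. For each negative example, some member of this space is nonzero there. Linear algebra then yields one member that is nonzero at all the negative examples. Zero sets of such polynomials have VC dimension at most $(d+1)^k$, so by [BEHW89] this is a polynomial time learning algorithm for fixed $k$.

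An instance of *label cover* is a bipartite multigraph together with an alphabet $\Sigma$. Each edge $(u,v,\pi)$ carries a map $\pi:\Sigma\to\Sigma$. A labeling of the vertices satisfies the edge if $\pi$ sends the label of the left vertex $u$ to the label of the right vertex $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. Its size $N$ bounds the numbers of vertices, edges and labels. The following theorem builds on [MR10].

**THEOREM 2** [DS14, Corollary 1.4]. *For every constant $c>0$, it is NP-hard to distinguish label cover instances of value 1 from those of value at most $(\log N)^{-c}$.*

We also need a standard property of powers of explicit expanders.

**LEMMA 3** [AFWZ95, HLW06]. *Given a finite set and an integer $K\ge2$, one can construct a regular multigraph of degree $K^{O(1)}$ on the set, in time polynomial in $K$ and the size of the set, with the following property. A uniformly random walk with $t$ vertices stays inside any given subset of density $\rho$ with probability at most $(\rho+1/K)^{t-1}$.*

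## 3. HYPOTHESES OF LOW DEGREE ARE HARD TO FIND

Our examples will be tuples of low degree functions of a labeling. Evaluation at a satisfying labeling is a linear functional, and so defines a hyperplane. If $g$ is a boolean function, this functional vanishes on all multiples of $g$ or on all multiples of $1-g$. We can therefore generate points on a union of hyperplanes without knowing the labeling.

The main task is to choose $g$ at random so that, when the value is small, no functional that respects the constraints and is nonzero at 1 has much chance of behaving in this way. The chance must be far smaller than the reciprocal of the dimension. We arrange this by a recursion. Each step roughly triples the logarithm of the dimension and quadruples the logarithm of the inverse probability.

Fix integers $k\ge2$ and $B\ge1$. Consider a label cover instance whose size $N$ is sufficiently large in terms of $k$ and $B$. Let $h$ be an integer with $1\le h\le B\log\log N$. Let $K$ be the least power of two that is at least $(\log N)^{11B}$, and put

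$$w_*=k(2h+4)3^h,\qquad T=w_*+k3^h,\qquad \delta=N^{-4^h/4}.$$

A *yes instance* has value 1, and a *no instance* has value at most $K^{-2}$. By Theorem 2, distinguishing them is NP-hard.

We begin by adding some variables. Embed $\Sigma$ in a field of characteristic two with at least $N$ and fewer than $2N$ elements. For a field element $\alpha$, let $\psi_\alpha(b)$ consist of the first $3\log K$ bits of $\alpha b$. Two distinct labels collide under a random $\psi_\alpha$ with probability $K^{-3}$.

A *probe* is a pair consisting of an edge $(u,v,\pi)$ and a field element $\alpha$. Its intended answer is $\psi_\alpha$ of the label of $v$. Apply Lemma 3 to the set of probes, and consider the walks with $t=\lceil\log N/\log K\rceil+1$ vertices.

Introduce a variable $\omega_v\in\Sigma$ for each vertex $v$ of the instance. Introduce a variable $\omega_\lambda$ for each walk $\lambda$, ranging over the $K^{3t}$ sequences of answers. Since $K^t\le K^2N$, the number of variables and the size of each range are $N^{O(1)}$, with an absolute exponent. Let $\Omega$ be the product of all the ranges. The following pairs of values are *forbidden*:

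- $\omega_u=a$ and $\omega_v=b$, where $(u,v,\pi)$ is an edge and $\pi(a)\ne b$;
- $\omega_v=b$ and $\omega_\lambda=\sigma$, where the $j$th probe of $\lambda$ is $((u,v,\pi),\alpha)$ and $\sigma_j\ne\psi_\alpha(b)$.

For a yes instance, some $\omega^*\in\Omega$ contains no forbidden pair.

Let $V_j$ be the span of the real functions on $\Omega$ that depend on at most $j$ variables, so that $V_iV_j\subseteq V_{i+j}$. Write $[\,\cdot\,]$ for the indicator of a condition. Let $I\subseteq V_T$ be the span of the products $\beta f$, where $\beta$ is the indicator of a forbidden pair and $f\in V_{T-2}$.

For the next two lemmas, fix a linear functional $L$ on $V_T$ that vanishes on $I$. Such functionals are called designs in proof complexity [Bus98]. No positivity is assumed.

A *context* is a function $c\in V_T$ with $L(c)\ne0$. A map on $\Omega$ is *constant on $c$* if it is constant on the nonempty set where $c\ne0$. We will often use the observation that when a context is a sum of members of $V_T$, one of the summands is a context.

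Let $Y:\Omega\to\{0,1\}^n$ be determined by a random seed. Suppose the contexts have been colored. A *monochromatic $r$-cube* is a set of $2^r$ contexts of one color, on each of which $Y$ is constant, such that these constant values form an $r$-dimensional subcube of $\{0,1\}^n$.

We say that $Y$ is *$r$-flexible with parameters $(w,\Lambda,M,p,q)$* if, for every context $c\in V_{T-w}$, we can assign to each seed a list of at most $\Lambda$ contexts so that:

1. Each member of the list has the form $cf$ with $f\in V_w$, and $Y$ is constant on it.
2. The list is empty with probability at most $p$.
3. For every fixed coloring of all contexts with at most $M$ colors, the probability that the list is nonempty and contains no monochromatic $r$-cube is at most $q$.

The lists may not depend on the coloring. This is what allows the probabilities in the second condition to multiply.

Let $g_0=\varphi(\omega_\lambda)$, where $\lambda$ is a random walk and $\varphi$ is a uniformly random boolean function on the range of $\omega_\lambda$.

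**LEMMA 4.** *For a no instance and every $M\ge1$, $g_0$ is 1-flexible with parameters $(3,K,M,N^{-1/2},2^{M-K})$.*

*Proof.* Fix a context $c\in V_{T-3}$. For each left vertex $u$, choose $a_u$ such that $c[\omega_u=a_u]$ is a context. For each right vertex $v$, let

$$A_v=\{\pi(a_u):(u,v,\pi)\text{ is an edge}\}.$$

Label each $u$ by $a_u$, and each nonisolated $v$ by a random member of $A_v$. An edge at $v$ is then satisfied with probability $1/|A_v|$. Since the value is at most $K^{-2}$, at most a fraction $1/K$ of the edges have $|A_v|<K$.

Whenever $|A_v|\ge K$, select $K$ members of $A_v$. Call a probe $((u,v,\pi),\alpha)$ *good* if $|A_v|\ge K$ and $\psi_\alpha$ is injective on the selected members. At most a fraction $2/K$ of the probes are not good. By Lemma 3, $\lambda$ has no good probe with probability at most $(3/K)^{t-1}\le N^{-1/2}$. In that case let the list be empty.

Otherwise, let the $j$th probe be the first good one, with right vertex $v$ and field element $\alpha$. Take a selected $b\in A_v$ and an edge $(u,v,\pi)$ with $b=\pi(a_u)$. Since $L$ vanishes on $I$,

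$$L(c[\omega_u=a_u][\omega_v=b])=L(c[\omega_u=a_u])\ne0.$$

Hence $c[\omega_u=a_u][\omega_v=b][\omega_\lambda=\sigma]$ is a context for some $\sigma$. Again because $L$ vanishes on $I$, we have $\sigma_j=\psi_\alpha(b)$. Put one such context on the list for each selected $b$.

The $K$ values of $\sigma$ are distinct and do not depend on $\varphi$. So, given $\lambda$, the values of $g_0$ on the list are independent fair bits. They are constant on every color class with probability at most $2^{M-K}$. ∎

The next lemma is the heart of the proof. The device of coloring an object by the cube found beneath it is familiar from Ramsey theory (see, for example, [She88]).

**LEMMA 5.** *Let $y$ be a random boolean function that always lies in $V_D$ and is 1-flexible with parameters $(w,\Lambda,M,p,q)$, where $\Lambda\ge1$. For $0\le r\le n+1$, a tuple $(y_1,\dots,y_n)$ of independent copies of $y$ is $r$-flexible with parameters*

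$$\left(rw+nD,\ \ \Lambda^r,\ \ M/3^n,\ \ 2^n\Lambda^rp^{\,n-r+1},\ \ (2^n-1)\Lambda^rq\right).$$

*Proof.* Fix a context $c\in V_{T-rw-nD}$. If $r=0$, take a list with one context of the form $c\prod_i[y_i=b_i]$. If $r=n+1$, take the empty list. Otherwise $1\le r\le n$, and we use induction on $n$. Let $\mathcal C$ be the list of $y_1$ at $c$, and let $Y'=(y_2,\dots,y_n)$. There are two cases.

- If $\mathcal C$ is nonempty, form the list of $Y'$ for dimension $r-1$ at each $c'\in\mathcal C$. If any of these lists is empty, output the empty list. Otherwise output their union.
- If $\mathcal C$ is empty, choose $b$, depending only on $c$ and $y_1$, such that $c[y_1=b]$ is a context. Output the list of $Y'$ for dimension $r$ at this context.

The bounds on the degree and on the length of the list are immediate. Since $y_1$ and $Y'$ have independent seeds, the output is empty with probability at most

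$$\Lambda\cdot2^{n-1}\Lambda^{r-1}p^{\,n-r+1}+p\cdot2^{n-1}\Lambda^rp^{\,n-r}=2^n\Lambda^rp^{\,n-r+1}.$$

Now fix a coloring $\tau$ with at most $M/3^n$ colors. For each seed of $Y'$, define a second coloring $\tau'$ as follows. If the list of $Y'$ for dimension $r-1$ at $c'$ is defined and contains a $\tau$-monochromatic $(r-1)$-cube, choose one. Let $\tau'(c')$ be the pair consisting of its color and its subcube of $\{0,1\}^{n-1}$. Give every other context an arbitrary pair of this kind. There are $3^{n-1}$ subcubes, so $\tau'$ has at most $M$ colors. It does not depend on the seed of $y_1$.

Suppose that we are in the first case and the output is nonempty. Consider two bad events. The first is that the list at some $c'\in\mathcal C$ is nonempty but has no $\tau$-monochromatic $(r-1)$-cube. Conditioning on the seed of $y_1$ bounds its probability by $(2^{n-1}-1)\Lambda^rq$. The second is that $\mathcal C$ is nonempty but has no $\tau'$-monochromatic 1-cube. Conditioning on the seed of $Y'$ bounds its probability by $q$.

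If neither occurs, then $\mathcal C$ contains two contexts on which $y_1$ is 0 and 1, and whose lists contain $(r-1)$-cubes with the same color and the same subcube. The union of these two cubes is a $\tau$-monochromatic $r$-cube.

The second case produces a nonempty list without such a cube with probability at most $(2^{n-1}-1)\Lambda^rq$. The three bounds sum to at most $(2^n-1)\Lambda^rq$. ∎

Kushilevitz's function, reported in [NW95], is

$$H(z_1,\dots,z_6)=\sum_iz_i-\sum_{i<j}z_iz_j+\sum_{\{i,j,l\}\in\mathcal B}z_iz_jz_l,$$

where $\mathcal B=\{125,126,134,136,145,234,235,246,356,456\}$.

**LEMMA 6.** *The cubic polynomial $H$ is boolean on $\{0,1\}^6$, and it is nonconstant on every 3-dimensional subcube.*

*Proof.* Each index lies in five members of $\mathcal B$, and each pair lies in two. Hence sets of four, five and six indices contain two, five and ten members, respectively. It follows that $H$ is 0 on inputs of weight 0, 4 or 5, and is 1 on inputs of weight 1, 2 or 6. On inputs of weight 3 it is the indicator of $\mathcal B$.

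A 3-dimensional subcube contains inputs of four consecutive weights. These include one of the pairs $\{0,1\}$, $\{2,4\}$ and $\{5,6\}$. ∎

Let $g_{j+1}$ be $H$ applied to six independent copies of $g_j$. Then $g_j$ is boolean and lies in $V_{3^j}$. Let $G$ be a tuple of $k$ independent copies of $g_h$. Fix a partition of $\{0,1\}^k$ into $k$ nonempty parts, and let $\chi_i$ be the indicator that $G$ lies in part $i$. Thus $\chi_i\in V_{k3^h}$ and $\sum_i\chi_i=1$. Define the random subspaces

$$J_i=I+\chi_iV_{w_*}\subseteq V_T,\qquad 1\le i\le k.$$

**LEMMA 7.** *For a no instance, let $L$ be any linear functional on $V_T$ with $L(1)\ne0$. For each $i$, the probability that $L$ vanishes on $J_i$ is at most $\delta$.*

*Proof.* We may assume that $L$ vanishes on $I$, since otherwise the probability is zero. Start from Lemma 4 with $M=3^{6h+k}$, which is at most $K/4$. Apply Lemma 5 with $n=6$ and $r=3$, followed by Lemma 6, and repeat. We find that $g_j$ is 1-flexible with parameters

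$$w_j=(2j+3)3^j,\qquad\Lambda_j=K^{3^j},\qquad M_j=3^{6(h-j)+k},$$

and with probabilities given by

$$p_0=N^{-1/2},\quad p_{j+1}=64\Lambda_j^3p_j^4,\qquad q_0=2^{-3K/4},\quad q_{j+1}=64\Lambda_j^3q_j.$$

The first recurrence says that $4\Lambda_{j+1}^3p_{j+1}=(4\Lambda_j^3p_j)^4$. Therefore

$$p_h\le(4K^3N^{-1/2})^{4^h}\le N^{-4^h/3}.$$

Since $4^h\le(\log N)^{2B}$ and $K\ge(\log N)^{11B}$, we also have

$$q_h\le64^hK^{3^{h+1}}2^{-3K/4}\le2^{-K/2}\le N^{-4^h}.$$

Apply Lemma 5 once more, with $n=r=k$, at the context 1 and with a single color. Note that $kw_h+k3^h=w_*$. Except with probability

$$2^kK^{k3^h}(p_h+q_h)\le\delta,$$

every member of $\{0,1\}^k$ is the constant value of $G$ on some context in $V_{w_*}$. Choose such a context $c$ whose value lies in part $i$. Then $c=\chi_ic\in J_i$ and $L(c)\ne0$. ∎

We now pass from linear functionals to polynomials. Let $W=V_T^k$, and let $e\in W$ be the tuple whose components are all the constant function 1. Let $X_1,\dots,X_{k-1}$ be independent copies of $J_1\times\dots\times J_k$, and put

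$$X=X_1+\dots+X_{k-1}.$$

A functional on $W$ that is nonzero at $e$ has a component that is nonzero at 1. For a no instance, Lemma 7 therefore gives

$$L(e)\ne0\quad\Longrightarrow\quad\Pr[L\text{ vanishes on }X_r]\le\delta.\tag{1}$$

**LEMMA 8.** *For a no instance, let $P$ be a polynomial on $W$ of degree less than $k$. The probability that $P$ vanishes on $X$ but not on $X+\mathbf Re$ is at most $k^k\delta$.*

*Proof.* A real polynomial vanishes on a subspace if and only if the symmetric multilinear form of each homogeneous part vanishes there. So if the event occurs, one of these forms $Q$, of degree $j\le k-1$, vanishes on $X$ but not on $X+\mathbf Re$. Let $\mu\ge1$ be the least number of copies of $e$ for which

$$Q(e,\dots,e,x_{\mu+1},\dots,x_j)\ne0\tag{2}$$

holds for some $x_{\mu+1},\dots,x_j\in X$. By multilinearity, we can take each $x_i$ in a single summand $X_{r_i}$. At most $k-2$ indices $r_i$ occur, so some $r\in\{1,\dots,k-1\}$ is not among them.

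Fix $j$, $\mu$ and the sequence $(r_i)$, and let $r$ be the least unused index. Condition on all the summands except $X_r$. If there are $x_i\in X_{r_i}$ satisfying (2), fix a choice of them. Replacing the first $e$ in (2) by a variable gives a functional $L$ with $L(e)\ne0$, which does not depend on $X_r$.

If the event occurs with these values of $j$, $\mu$ and $(r_i)$, then $L$ vanishes on $X$, by the minimality of $\mu$. By (1), this has probability at most $\delta$. There are at most $k^k$ choices of $j$, $\mu$ and $(r_i)$. ∎

To define the examples we need coordinates. Give each variable a default value. Products of at most $T$ indicators of nondefault values of distinct variables form a basis of $V_T$. By inclusion and exclusion, each coordinate of a boolean function in $V_T$ is a signed sum of at most $2^T$ of its values.

The space $X$ has an explicit spanning list. Each vector on this list is zero outside one component. If that component is the $i$th, it equals either a forbidden pair indicator times at most $T-2$ indicators of values, or a copy of $\chi_i$ times at most $w_*$ indicators of values. In particular, all components of these vectors are nonnegative functions.

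For an absolute integer constant $a_0$, the length of this list and the dimension of $W$ are both at most

$$d=N^{a_0T}.$$

Regard $W$ as a subspace of $\mathbf R^d$ by adding zero coordinates. Put $\theta=2^{-d^{k+2}}$. An example is generated as follows.

1. Draw $X$ together with its spanning list.
2. Let $x$ be a combination of the spanning vectors, with independent coefficients uniform in $\{1,\dots,2^d\}$.
3. With equal probabilities, output $x$ with label 1 or $x+\theta e$ with label 0.

This takes time $d^{O(k)}$, and each example has length $O(d^{k+3})$. These exponents do not depend on $h$.

**LEMMA 9.** *For a yes instance, all the examples are consistent with a union of $k$ hyperplanes whose equations have coefficients in $\{0,1\}$. For a no instance, every hypothesis of degree less than $k$ with $s$ tests has error at least $1/2-k^ksd^k\delta$.*

*Proof.* For a yes instance, let $\ell_i(x)$ be the value at $\omega^*$ of the $i$th component of $x$. In each of the $k-1$ copies of $(\chi_1,\dots,\chi_k)$, exactly one function is nonzero at $\omega^*$. So for some $i$, all the copies of $\chi_i$ vanish at $\omega^*$. Every member of $I$ also vanishes there, and hence $\ell_i(x)=0$. On the other hand, $\ell_j(x)\ge0$ for every $j$, so $\ell_j(x+\theta e)>0$. Thus the hyperplanes $\ell_i=0$ have the required property.

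Now take a no instance, and let $P$ have degree less than $k$. If $P$ does not vanish on $X$, then the Schwartz–Zippel lemma gives $P(x)=0$ with conditional probability at most $k2^{-d}$. Together with Lemma 8, this shows that

$$\Pr[P(x)=0,\text{ but }P\text{ does not vanish on }x+\mathbf Re]\le2k^k\delta.\tag{3}$$

We next convert (3) into a statement about signs. Let $\nu(x)$ be the vector of the $R\le d^k$ monomials of degree less than $k$, and write

$$\nu(x+ze)=\nu(x)+\sum_{j=1}^{k-1}z^j\nu_j(x).$$

The coordinates of $x$ are integers of absolute value less than $2^{2d}$. So $\nu(x)$ and the $\nu_j(x)$ have integer entries of absolute value at most $2^{2kd}$.

Fix $P$, and let $S$ be the finite set of possible points $x$ with $\operatorname{sgn}P(x)\ne\operatorname{sgn}P(x+\theta e)$. Order $S$ so that $|P(x)|$ is nondecreasing. Let $U_x$ be the span of the vectors $\nu(x')$ for $x'\in S$ up to and including $x$.

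We claim that for each $x\in S$, some $\nu_j(x)$ lies outside $U_x$. Otherwise, Cramer's rule expresses each $\nu_j(x)$ as a combination of at most $R$ of these vectors $\nu(x')$, with coefficients of absolute value at most $R!\,2^{2kdR}$. Since $P$ is a linear function of $\nu$ and $|P(x')|\le|P(x)|$, we get

$$|P(x+\theta e)-P(x)|\le\theta kR\cdot R!\,2^{2kdR}\,|P(x)|\le|P(x)|/2.$$

The two signs then agree, even when $P(x)=0$. This contradiction proves the claim.

The spaces $U_x$ are nonzero and form a chain, so there are at most $R$ of them. For each such space $U$, choose a linear functional that vanishes on $U$ and at none of the finitely many $\nu_j(x)$ outside $U$. Composing it with $\nu$ gives a polynomial of degree less than $k$. For every $x\in S$ with $U_x=U$, this polynomial is zero at $x$ but does not vanish on $x+\mathbf Re$. Applying (3) to each of these polynomials gives $\Pr[x\in S]\le2k^kd^k\delta$.

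Consequently a hypothesis with $s$ tests gives $x$ and $x+\theta e$ the same label, except with probability $2k^ksd^k\delta$. Whenever it does so, one of the two labels is wrong. ∎

**THEOREM 10.** *Fix $k\ge2$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm weakly learns unions of $k$ hyperplanes in $\mathbf Q^d$ by hypotheses of degree less than $k$.*
2. *Let $\gamma<\log_34$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, no randomized quasipolynomial time algorithm achieves advantage $2^{-(\log d)^\gamma}$ for this class by hypotheses of degree less than $k$ with at most $2^{(\log d)^\gamma}$ tests.*

*Proof.* Suppose that an algorithm as in the first part exists. On examples of the length produced above, it uses time at most $d^C$ and achieves advantage $d^{-C}$, for a constant $C$ that does not depend on $h$. We stop it after $d^C$ steps, so it outputs at most $d^C$ tests. Take $B=1$. Since

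$$\delta=d^{-4^h/(4a_0T)}\qquad\text{and}\qquad T=k(2h+5)3^h,$$

there is a constant $h$ with $\delta\le d^{-(2C+k+1)}$. For this $h$, the dimension $d$ is polynomial in $N$.

Run the algorithm on the examples generated from a label cover instance, and reject if it does not return a hypothesis of the required form. For a yes instance, it returns one of advantage $d^{-C}$ with probability at least $2/3$. For a no instance, Lemma 9 shows that every possible output has error at least $1/2-d^{-C}/2$. We can distinguish these cases using $O(d^{2C})$ fresh examples. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

For the second part we may assume $\gamma>1$. Take $h=\lfloor B\log\log N\rfloor$. Then

$$\log d=(\log N)^{B\log3+1+o(1)},\qquad\log(1/\delta)=(\log N)^{2B+1-o(1)}.$$

Choose the constant $B$ so that $(2B+1)/(B\log3+1)>\gamma$. Then $\log(1/\delta)$ grows faster than $(\log d)^\gamma$. The same procedure now distinguishes yes instances from no instances in time quasipolynomial in $N$. ∎

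Theorem 10 also holds for border augmented symmetric differences of $k$ halfspaces. Indeed, for a yes instance, each positive example is on the border of one of the halfspaces $\ell_i\le0$, and each negative example is outside all of them.

## 4. POSITIVE RESULTS

In this section $k$ may vary. Replacing each point $x$ by $(1,x)$ turns flats into subspaces of $\mathbf R^n$, where $n=d+1$. Sets of points may contain repetitions, which are counted.

Given points on $k$ unknown subspaces, we eliminate the subspaces one at a time. We first guess a cone in which almost no point lies on the subspace to be eliminated. We then use Lemma 1 to obtain a large set that lies entirely on the remaining subspaces. This second step matters because even a small fraction of exceptional points could fill the next cone.

The guessing step combines the random hyperplanes in Rothvoss's proof of Lovett's theorem [Rot14] with Forster's normalization [For02]. Forster's normalization followed by a Gaussian guess is also the basis of [APS26]. The second step plays the role that a lemma of Gavinsky and Lovett [GL14] plays for boolean matrices.

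**LEMMA 11** [DKT21]. *For every finite nonempty set $S$ of nonzero points in $\mathbf R^n$, there are a subspace $U$ with $|S\cap U|\ge|S|/n$ and an invertible linear map $A:U\to U$ such that every unit vector $a\in U$ satisfies*

$$\frac1{|S\cap U|}\sum_{x\in S\cap U}\frac{(a\cdot Ax)^2}{\|Ax\|^2}\ge\frac1{2n}.$$

*For rational points, $U$ and $A$ can be computed in polynomial time.*

Put $R=n^{k-1}$, and let $t$ be the least integer with

$$\left(1+\frac1{\pi\sqrt n}\right)^t\ge8n(16R+2).\tag{4}$$

Thus $t=O(k\sqrt n\log n)$. The subroutine is given in Fig. 1.

> **extract**$(S,k)$
>
> For $j=k,k-1,\dots,2$:
>
> 1. Compute $U$ and $A$ by Lemma 11, and replace $S$ by $S\cap U$.
> 2. Draw independent standard Gaussian vectors $v_1,\dots,v_t\in\mathbf R^n$.
> 3. Let $Z=\{x\in S:v_i\cdot Ax>0\text{ for all }i\}$. If $Z$ is empty, return it.
> 4. Draw $z_1,\dots,z_{4R}$ independently and uniformly from $Z$.
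> 5. Replace $S$ by the set of $x\in Z$ such that $x^{\otimes(j-1)}$ is in the span of the $z_i^{\otimes(j-1)}$.
>
> Return $S$.

FIG. 1. Extracting a large subset of one flat.

**LEMMA 12.** *There is a number $\eta=2^{-O(k^2\sqrt n\log n)}$ with the following property. If $S$ is a nonempty finite set of nonzero points in the union of subspaces $F_1,\dots,F_k$, then with probability at least $\eta$, the subroutine returns at least $\eta|S|$ points that all lie in one $F_i$. For rational points it can be implemented in time polynomial in $n^k$ and the length of the input.*

*Proof.* Suppose that at the start of iteration $j$, the set $S$ lies in the union of $j$ of the subspaces. Renumber them $F_1,\dots,F_j$. We show that, with probability at least $4^{-t-1}$, the iteration retains at least a fraction $2^{-t-1}/n$ of $S$, and that the retained points lie in the union of $j-1$ of the subspaces. Multiplying these bounds over the iterations proves the first assertion.

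Consider $S$ after step 1. If $U\not\subseteq F_j$, choose a unit vector $a\in U$ orthogonal to $A(U\cap F_j)$. Otherwise choose any unit vector $a\in U$. Put $\rho(x)=a\cdot Ax/\|Ax\|$.

Since $\rho(x)^2\le1$, Lemma 11 implies that at least a fraction $1/(4n)$ of $S$ has $\rho(x)^2\ge1/(4n)$. After changing the sign of $a$ if necessary, at least a fraction $1/(8n)$ has $\rho(x)\ge1/(2\sqrt n)$.

Let $E$ be the event that $v_i\cdot a>0$ for all $i$. Its probability is $2^{-t}$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Hence

$$\Pr[x\in Z\mid E]=2^{-t}\left(1+\frac2\pi\arcsin\rho(x)\right)^t.$$

Let $Z_0=\{x\in Z:\rho(x)=0\}$, and define

$$\Phi=\frac{|Z|-16R|Z_0|}{|S|}.$$

By (4),

$$\mathbf E[\Phi\mid E]\ge2^{-t}\left(\frac1{8n}\Big(1+\frac1{\pi\sqrt n}\Big)^t-16R\right)\ge2^{1-t}.$$

Since $\Phi\le1$, it follows that $\Pr[\Phi\ge2^{-t}\mid E]\ge2^{-t}$. So, with probability at least $4^{-t}$,

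$$|Z|\ge2^{-t}|S|\qquad\text{and}\qquad|Z_0|\le\frac{|Z|}{16R}.\tag{5}$$

Fix a set $Z$ satisfying (5). The probability that some $z_i$ lies in $Z_0$ is at most $1/4$.

Among $4R+1$ vectors in a space of dimension at most $R$, at most $R$ lie outside the span of the others. By symmetry, the expected fraction of $Z$ discarded in step 5 is therefore less than $1/4$. By Markov's inequality, more than half is discarded with probability at most $1/2$. So with probability at least $1/4$, no $z_i$ lies in $Z_0$ and at least half of $Z$ is retained.

If $U\subseteq F_j$, all retained points lie in the single subspace $F_j$. Otherwise $\rho$ vanishes on $S\cap F_j$, so every $z_i$ lies in $F_1\cup\dots\cup F_{j-1}$. By Lemma 1, so does every retained point. This proves the claim about the iteration.

Step 5 is Gaussian elimination in dimension at most $R$. In step 2 it is enough to generate $O(t+\log(n|S|))$ bits of each coordinate. The probability that rounding changes any sign in step 3 is then at most $4^{-t}/2$, which affects only the constant in $\eta$. ∎

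**THEOREM 13.** *There is a randomized algorithm that, given $k$ and $m\ge2$ examples in $\mathbf Q^d$ consistent with a union of $k$ flats, outputs a consistent union of at most*

$$2^{O(k^2\sqrt d\log d)}\log m$$

*flats. Its expected running time is polynomial in the length of the input.*

*Proof.* We may assume that $1/\eta\ge n^k$. If $m\le1/\eta$, output each positive example as a flat of dimension zero.

Otherwise, run the subroutine on the positive examples not yet covered. Repeat until it returns at least a fraction $\eta$ of them whose affine hull contains no negative example. By Lemma 12, the expected number of attempts is at most $1/\eta$. Add this affine hull to the hypothesis, remove the points it covers, and continue.

After at most $1+\eta^{-1}\ln m$ rounds, all positive examples are covered. Since $n^k\le1/\eta<m$, the expected total time is polynomial. ∎

**COROLLARY 14.** *Under any distribution on examples of length at most $b$, unions of $k$ flats in $\mathbf Q^d$ can be learned to error $\varepsilon$ by unions of flats in time $2^{O(k^2\sqrt d\log d)}(b/\varepsilon)^{O(1)}$.*

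*Proof.* Flats have VC dimension at most $d+1$, so unions of $s$ flats have VC dimension at most $2(d+1)s\log(3s)$ [BEHW89]. The value of $s$ in Theorem 13 grows only logarithmically with $m$. By the sample size bound of [BEHW89], it suffices to run that algorithm on $2^{O(k^2\sqrt d\log d)}\varepsilon^{-2}$ examples. We stop it after a large constant times the bound on its expected running time. ∎

The same argument turns any improvement of Theorem 13 into a learning algorithm. So, for fixed $k\ge2$ and under the assumption of Theorem 10(2), the factor in front of $\log m$ cannot be reduced to $2^{(\log d)^\gamma}$ for any $\gamma<\log_34$.

Lemma 12 holds for every choice of subspaces covering $S$, and the subroutine does not depend on that choice. This has a combinatorial consequence.

**COROLLARY 15.** *Fix $k$. Let $M_1,\dots,M_k$ be real matrices of the same shape, each of rank at most $r$, where $r\ge2$. If their entrywise product is zero, then one of them has an all-zero submatrix containing at least a fraction $2^{-O(\sqrt r\log r)}$ of the rows and of the columns.*

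*Proof.* Write $M_i(y,x)=a_i(y)\cdot b_i(x)$ with vectors in $\mathbf R^r$. Represent column $x$ by the point $(1,b_1(x),\dots,b_k(x))\in\mathbf R^{kr+1}$. Each row $y$ determines $k$ subspaces, given by the equations $a_i(y)\cdot b_i=0$, and they cover all these points.

By Lemma 12 and averaging, some output of the subroutine succeeds for at least a fraction $\eta$ of the rows. At least a fraction $1/k$ of those rows use the same index $i$. ∎

By subtracting constants, we see that a real matrix of rank $r$ with a fixed number of distinct entries has a constant submatrix of this size, with no dependence on the values of the entries. For boolean matrices this is Lovett's theorem [Lov16]. Bounds without the logarithm are known for boolean matrices [ST24] and for matrices with bounded nonnegative integer entries [HMST24].

## 5. CONCLUSION

For fixed $k\ge2$, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the least degree of hypotheses with which unions of $k$ flats can be learned in polynomial time is exactly $k$. At degree $k$ one test suffices, while below degree $k$ no polynomial number of tests does. In time $2^{O(\sqrt d\log d)}$, apart from polynomial factors, one can learn with unions of flats themselves.

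The main open problem is to close the gap between our quasipolynomial lower bound and this upper bound. A version of Lemma 12 for real points with $\eta=2^{-(\log n)^{O(1)}}$, even for $k=2$, would prove the log-rank conjecture, by the argument of Corollary 15 and [NW95]. We do not know whether every quasipolynomial algorithm for learning two flats by flats would have such a consequence.

In our hard distributions, positive and negative examples are exponentially close, although they have polynomial length. It remains open whether Theorem 10 holds when they are separated by an inverse polynomial margin, or when the examples are vertices of the unit cube.
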